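# Offline Optimization of Ranking Policies: A Square-Root Threshold for Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking policy learned from logged clicks is usually compared with the best policy whose importance weights are at most $M$. Li et al. (2018) observed that a click model lets us bound these weights on single positions instead of whole lists, and argued that the larger benchmark costs no extra statistical error. We determine how far the benchmark can really be enlarged. Our setting is the item-position model with one context, a known logging policy, lists of length $K$, and at least $2K$ items. Each logged item-position pair is displayed at least $m$ times in expectation, where $m$ is at least logarithmic in the number of items. For independent clicks and fixed $M\ge e$, we prove that the minimax regret against policies with bounded weights on every set of $r$ positions is $(K/r+\sqrt K)/\sqrt m$, up to logarithmic factors. So the enlargement is free down to $r\approx\sqrt K$ and no further. We also find the dependence on $M$ and on the correlation between clicks, and give an example where the click model holds but list-level optimization beats item-position optimization.

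## 1 Introduction

Search engines and recommender systems are often tuned on logs of past lists and clicks. Such logs are informative only about policies that overlap with the logging policy. Therefore, guarantees for offline optimization compare the learned policy with the best *covered* policy, one whose importance weights are at most some constant $M$.

Li et al. [8] studied two notions of coverage for lists of length $K$. The first bounds the weight of each list. The second bounds only the weight of each item-position pair, and so admits more policies. In their Section 4.3, they state guarantees against the two classes with the same statistical error, and conclude that item-position optimization has the better guarantee whenever its click model holds. That error term, $O(K/\sqrt n)$ for $n$ records, needs correction. It does not depend on $M$, whereas an error of order $\sqrt{M/n}$ is unavoidable already at $K=1$ [14]. The underlying question remains: is the larger class really no harder to compete with?

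We answer this question along the whole path between the two classes, by bounding the weights on every set of $r$ positions. Averaging the noise over $r$ positions suggests that the regret should scale as $K/\sqrt r$. It falls faster, as $K/r$, and reaches the list-level rate already at $r\approx\sqrt K$.

We work in the item-position model with one context, and our minimax results assume a minimum exposure $m$ of the logged pairs (Section 2). There are four contributions:

1. We prove that local coverage implies approximate global coverage. For fixed $M$, a policy that is covered on all sets of $r$ positions has item-position marginals within $O(K/r+\sqrt K)$ of a policy with bounded list-level KL divergence from the logging policy.

2. We find the minimax regret up to logarithmic factors, for all $r$, all $M\ge e$, and all levels of dependence between clicks. One learner attains it without knowing $r$ or $M$.

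3. We show that position-wise learners, such as the item-position optimizer of [8], can lose a factor of $\sqrt K$. We also show that against deterministic policies the threshold moves to $r=\log_2M$.

4. For independent clicks and learners that output a covered policy, we find the minimax regret for every family of position sets, again up to logarithmic factors.

Throughout, $[K]=\{1,\dots,K\}$, logarithms are natural unless marked, and $c,C>0$ are universal constants.

## 2 Setting

A *list* $A=(a_1,\dots,a_K)$ consists of $K$ distinct items from $[L]$. A *policy* $h$ is a distribution over lists, and $h(a,k)$ is the probability that it shows item $a$ at position $k$. For a matrix $u$, let $\langle h,u\rangle=\sum_{a,k}h(a,k)u(a,k)$ and $u(A)=\sum_k u(a_k,k)$.

Clicks follow the *item-position (IP) model*. Each user draws a matrix $w\in\{0,1\}^{L\times K}$ from an unknown distribution $D$ with mean $\bar w$, and clicks at position $k$ if $w(a_k,k)=1$. The *value* of $h$ is $V(h)=\langle h,\bar w\rangle$. The log has $n$ independent records. Record $t$ contains a list $A_t$ drawn from the *logging policy* $\pi$, and the $K$ clicks of an independent user $w_t$ on that list.

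Clicks within a list may be dependent. We say that $D$ has *dependence* $b\in[K]$ if, for every list $A$ and every $\lambda\in\mathbb R^K$,
$$\mathbb E\exp\Big(\sum_k\lambda_k\big(w(a_k,k)-\bar w(a_k,k)\big)\Big)\le\exp\big(b\|\lambda\|_2^2/8\big).\tag{1}$$
By Hoeffding's lemma, (1) holds when the positions split into independent blocks of size at most $b$. So independent clicks have dependence $1$, and every $D$ has dependence $K$.

A *learner* maps the log to a policy $\hat h$. Its *regret* against a class $\mathcal H$ is $\max_{h\in\mathcal H}V(h)-\mathbb E V(\hat h)$. A design $(n,\pi)$ has *exposure* $m$ if $n\pi(a,k)\ge m$ whenever $\pi(a,k)>0$. For a class $\mathcal H$ defined in terms of $\pi$, the *minimax regret* is
$$R(\mathcal H)=\sup_{(n,\pi)}\ \inf_{\hat h}\ \sup_{D}\ \Big[\max_{h\in\mathcal H}V(h)-\mathbb E V(\hat h)\Big].$$
Here the design has exposure $m$, $D$ has dependence $b$, and the learner knows everything except $D$. In all minimax statements we assume that
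$$M\ge e,\qquad L\ge2K,\qquad m\ge32\log(2LK).\tag{2}$$

## 3 Coverage Classes and Learners

This section defines the benchmarks and the learners that we compare.

### 3.1 Coverage of Order $r$

For $J\subseteq[K]$, let $h(A_J)$ be the probability that a list drawn from $h$ agrees with $A$ on $J$. Define
$$\mathcal H_r=\{h:\ h(A_J)\le M\pi(A_J)\text{ for all }A\text{ and all }J\text{ with }|J|=r\}.$$
Summing over one position shows that $\mathcal H_K\subseteq\dots\subseteq\mathcal H_1$. The two ends are the classes $\mathcal H_{\rm L}$ and $\mathcal H_{\rm IP}$ of [8] when all policies are allowed.

### 3.2 List and IP Optimizers

Let $\hat\pi$ be an estimate of $\pi$ and let $A_t=(a^t_1,\dots,a^t_K)$. The *list optimizer* and the *IP optimizer* of [8] maximize, respectively,
$$\frac1n\sum_t w_t(A_t)\min\Big\{\frac{h(A_t)}{\hat\pi(A_t)},M\Big\},\qquad \frac1n\sum_{t,k}w_t(a^t_k,k)\min\Big\{\frac{h(a^t_k,k)}{\hat\pi(a^t_k,k)},M\Big\}.$$

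### 3.3 Two-Level Learner

Let $N(a,k)$ be the number of records that show $a$ at position $k$, and let $\hat w(a,k)$ be their average click. Let $m(h)=\min\{N(a,k):h(a,k)>0\}$. We measure the distance between policies by
$$d(h,g)=\frac12\sum_{a,k}|h(a,k)-g(a,k)|\in[0,K].$$

Fix $\delta\in(0,1)$ and set $\ell=\log(4LK/\delta)$. The *two-level learner* maximizes $\langle h,\hat w\rangle-\mathrm{pen}(h)$ over policies with $m(h)\ge1$, where
$$\mathrm{pen}(h)=\frac1{\sqrt{m(h)}}\ \min_g\Big\{\sqrt{2\ell}\;d(h,g)+\sqrt{bK\big(\lceil\mathrm{KL}(g\|\hat\pi)\rceil+\ell\big)}\Big\}.$$
The penalty explains $h$ as a reweighting $g$ of whole lists, followed by changes at individual positions. The reweighting benefits from averaging the noise over the list. Only the changes pay a confidence width per position.

The learner uses $b$, but neither $r$ nor $M$. If $\hat\pi$ is the empirical distribution of the logged lists, we can enumerate the values of $m(h)$ and $\lceil\mathrm{KL}(g\|\hat\pi)\rceil$. Each choice leaves a convex program in $g$ and the marginals of $h$, with $O(n+LK)$ variables. For a general $\hat\pi$, the program grows with its support.

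### 3.4 Summary

Table 1 lists our rates for fixed $M\ge4$.

| Benchmark | Clicks | Learners | Regret $\times\sqrt m$ |
|---|---|---|---|
| $\mathcal H_r$ | independent | all | $K/r+\sqrt K$ |
| $\mathcal H_r$ | arbitrary | all | $K$ |
| $\mathcal H_K$ | independent | position-wise | at least $K$ |
| Single lists in $\mathcal H_r$ | independent | all | $K$ if $2^r\le M$, else $\sqrt K$ |
| Covered on $r$ consecutive positions | independent | covered output | $K/\sqrt r$ |

*Table 1: Minimax regret under (2), up to logarithmic factors.*

## 4 Analysis

Section 4.1 relates local and global coverage, and Section 4.2 uses this relation to analyze the two-level learner. Section 4.3 gives the minimax regret. Section 4.4 treats position-wise learners and deterministic policies. We write
$$\Lambda=\log M,\qquad \Phi_r=\min\Big\{K,\ \frac{K\Lambda}r+\sqrt{bK\Lambda}\Big\}.$$

### 4.1 From Local to Global Coverage

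A policy in $\mathcal H_r$ may show lists that $\pi$ never shows. Nevertheless, a mild reweighting of $\pi$ nearly reproduces its marginals.

**Theorem 4.1.** *Fix any $\pi$, $M\ge e$, and $r\in[K]$. For every $h\in\mathcal H_r$, there is a policy $g$ with*
$$\mathrm{KL}(g\|\pi)\le4\Lambda,\qquad d(h,g)\le\frac{4K\Lambda}r+16\sqrt{K\Lambda}.$$

*Proof.* If $\Lambda>K$, take $g=\pi$. Otherwise let $q=\min\{r,\lceil\sqrt{K\Lambda}/4\rceil\}$. Then $h\in\mathcal H_q$, $q-1\le K/4$, and $2q(q-1)/K\le\Lambda$.

Fix $u\in[0,1]^{L\times K}$. For a uniformly random set $J$ of $q$ positions, define
$$P(A)=\mathbb E_J\prod_{k\in J}\big(1+u(a_k,k)\big),\qquad z(A)=1+\frac{u(A)}K.$$
Each product is a nonnegative function of $A_J$. Therefore $\mathbb E_hP\le M\,\mathbb E_\pi P$.

We now compare $P$ with $z^q$. Maclaurin's inequality gives $P\le z^q$. For the other direction, draw $J$ one position at a time. All factors lie in $[1,2]$. So after $j\le K/4$ draws, the conditional mean of the next factor is at least
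$$\frac{Kz-2j}{K}\ge z\Big(1-\frac{2j}K\Big)\ge ze^{-4j/K}.$$
Hence $P\ge z^qe^{-2q(q-1)/K}\ge z^q/M$.

Let $v=\langle h,u\rangle\in[0,K]$. By Jensen's inequality and the above bounds,
$$(1+v/K)^q\le\mathbb E_hz^q\le M^2\,\mathbb E_\pi z^q.$$
Since $z(A)/(1+v/K)=1+\frac{u(A)-v}{K+v}$ and $1+x\le e^x$, we get
$$\mathbb E_\pi\exp\Big(\frac{q(u(A)-v)}{K+v}\Big)\ge M^{-2}.$$
Raise both sides to the power $(K+v)/K\in[1,2]$ and apply Jensen's inequality again. This gives $\mathbb E_\pi e^{q(u(A)-v)/K}\ge M^{-4}$.

The variational formula $\log\mathbb E_\pi e^F=\max_g\{\mathbb E_gF-\mathrm{KL}(g\|\pi)\}$ turns the last inequality into
$$\min_g\Big\{\langle h,u\rangle-\langle g,u\rangle+\frac Kq\mathrm{KL}(g\|\pi)\Big\}\le\frac{4K\Lambda}q,$$
where $g$ ranges over distributions on the support of $\pi$. The expression is continuous, convex in $g$, and affine in $u$, and both domains are compact and convex. By the minimax theorem, a single $g$ satisfies the bound for all $u$. Maximizing over $u$ yields
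$$d(h,g)+\frac Kq\mathrm{KL}(g\|\pi)\le\frac{4K\Lambda}q.$$
Both terms on the left are nonnegative, and the claims follow from the choice of $q$. ∎

### 4.2 Guarantee for the Two-Level Learner

The next result needs neither (2) nor a known logging policy. It depends only on the counts of the pairs that the benchmark policy uses.

**Theorem 4.2.** *Let $D$ have dependence $b$. Let $\hat\pi$ be any policy chosen without looking at the clicks, and define $\mathcal H_r$ with $\hat\pi$ in place of $\pi$. Given the logged lists, with probability at least $1-\delta$, the two-level learner satisfies*
$$V(\hat h)\ge V(h)-51\,\Phi_r\sqrt{\ell/m(h)}$$
*simultaneously for all $r\in[K]$, all $M\ge e$, and all $h\in\mathcal H_r$ with $m(h)\ge1$.*

*Proof.* Condition on the lists. The counts take at most $LK$ positive values $s$. For each of them, let $\xi_s$ equal $\hat w-\bar w$ on pairs with $N(a,k)\ge s$, and zero elsewhere.

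For a fixed list $A$, the variable $\xi_s(A)$ is a weighted sum of centered clicks, and the squared weights sum to at most $K/s$. Applying (1) to each record gives
$$\mathbb E e^{\lambda\xi_s(A)}\le e^{\lambda^2bK/(8s)}\qquad\text{for all }\lambda\in\mathbb R.\tag{3}$$
Take $\lambda=Z\sqrt{2s/(bK)}$ for an independent standard normal $Z$ and average over $Z$. This gives $\mathbb E e^{s\xi_s(A)^2/(bK)}\le\mathbb Ee^{Z^2/4}=\sqrt2$.

By Hoeffding's inequality for each pair and Markov's inequality for each $s$, the bounds
$$\|\xi_s\|_\infty\le\sqrt{\ell/(2s)},\qquad\mathbb E_{A\sim\hat\pi}\,e^{s\xi_s(A)^2/(bK)}\le e^\ell$$
hold for all $s$, except with probability $(2+\sqrt2)LKe^{-\ell}\le\delta$. On this event, the variational formula gives, for every $g$,
$$\langle g,\xi_s\rangle^2\le\mathbb E_{A\sim g}\,\xi_s(A)^2\le\frac{bK}s\big(\mathrm{KL}(g\|\hat\pi)+\ell\big).$$
Also $|\langle h,\xi_s\rangle-\langle g,\xi_s\rangle|\le2d(h,g)\|\xi_s\|_\infty$. Taking $s=m(h)$, we obtain $|\langle h,\hat w\rangle-V(h)|\le\mathrm{pen}(h)$ for every $h$. It follows that $V(\hat h)\ge V(h)-2\,\mathrm{pen}(h)$.

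It remains to bound the penalty. The policy $g$ from Theorem 4.1 has $\lceil\mathrm{KL}(g\|\hat\pi)\rceil+\ell\le6\Lambda\ell$. So
$$2\,\mathrm{pen}(h)\le\sqrt{\frac\ell{m(h)}}\Big(8\sqrt2\,\frac{K\Lambda}r+(32\sqrt2+2\sqrt6)\sqrt{bK\Lambda}\Big).$$
The choice $g=\hat\pi$ gives $2\,\mathrm{pen}(h)\le5K\sqrt{\ell/m(h)}$. The smaller of the two bounds proves the claim. ∎

### 4.3 Minimax Regret

Our main result is that no learner improves on this rate by more than logarithmic factors.

**Theorem 4.3.** *Under (2), for all $r,b\in[K]$,*
$$\frac{c\,\Phi_r}{\sqrt{m\log(4r)}}\le R(\mathcal H_r)\le C\,\Phi_r\sqrt{\frac{\log(Lm)}m}.$$
*Moreover, $R(\mathcal H_r)\ge c\min\{K,\sqrt{bK\Lambda}\}/\sqrt m$.*

The proof is in Section 4.5. The two terms in $\Phi_r$ are equal at
$$r^*=\sqrt{K\log M/b}.$$
Up to logarithmic factors, all classes with $r\ge r^*$ are as easy as the list class. Below $r^*$, the regret grows as $1/r$ until $\Phi_r$ reaches $K$.

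For instance, let the clicks be independent, let $M$ be fixed, and let $L$ and $m$ be polynomial in $K$. Then for $r=\lceil K^\rho\rceil$ with $\rho\in[0,1]$,
$$R(\mathcal H_r)=K^{\max\{1-\rho,\,1/2\}+o(1)}/\sqrt m.$$
So the same regret against $\mathcal H_{\rm IP}$ needs about $K$ times more exposure than against $\mathcal H_{\rm L}$. When $b=K$, on the other hand, all classes are equally hard. The equal-cost comparison in [8] is therefore right in the worst case over click correlations, and off by $\sqrt K$ for independent clicks.

The free enlargement has real value. Let $M=e$, $r=\lceil\sqrt K\rceil$, and $\tau=1/(2r)$. Suppose that $\pi$ independently replaces each item of an always-clicked list by a never-clicked item with probability $\tau$. The original list belongs to $\mathcal H_r$ and gains $K\tau\approx\sqrt K/2$ over $\pi$. By the Cauchy–Schwarz inequality, a policy in $\mathcal H_K$ gains at most $\sqrt{MK\tau}=O(K^{1/4})$. This gap does not shrink with more data.

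### 4.4 Position-Wise Learners and Deterministic Policies

A learner is *position-wise* if $\hat h(\cdot,k)$ depends on the log only through the items and clicks at position $k$. When each item is logged at only one position, the IP optimizer is position-wise, provided that it breaks ties position by position. The same is true of a maximizer of a sum of lower confidence bounds for pairs.

**Proposition 4.4.** *Let $L\ge2K$ and $M\ge4$, and let $\pi$ be uniform on the lists $(1,\dots,K)$ and $(K+1,\dots,2K)$. There are two distributions with independent clicks such that:*

1. *Every position-wise learner has regret at least $K/(14\sqrt n)$ against $\mathcal H_K$ on one of them.*
2. *On both, the list optimizer with the empirical $\hat\pi$ returns the optimal list with probability at least $1-2e^{-n/8}-e^{-K/33}$.*

Thus the list optimizer can beat the IP optimizer on the log of an ordinary A/B test, even though the IP model holds exactly.

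Li et al. emphasize that their benchmarks may be stochastic, unlike those of Strehl et al. [19]. The term $K/r$ comes from this difference. Let $\mathcal A_r$ be the set of lists whose point masses lie in $\mathcal H_r$, and ignore designs where this set is empty.

**Proposition 4.5.** *Assume (2). If $2^r\le M$, then $R(\mathcal A_r)\ge cK/\sqrt m$. If $2^r>M$, then*
$$c\min\{K,\sqrt{bK\Lambda}\}/\sqrt m\le R(\mathcal A_r)\le C\sqrt{bK\Lambda\log(L)/m}.$$

### 4.5 Proofs for Sections 4.3 and 4.4

In all constructions, position $k$ is logged only with items $k$ and $K+k$, and all other pairs are never clicked. Each lower bound is proved on average over a prior on $D$, and so it holds for some $D$.

The first construction produces the term $K\Lambda/r$. The benchmark removes a few rare bad items from the logging policy, and the learner cannot identify them.

**Lemma 4.6.** *Assume (2) and let $\tau=\frac12\min\{1,\Lambda/r\}$. There is a design with exposure $m$ on which every learner has regret at least $K\tau/(400\sqrt{m\log(4r)})$ against $\mathcal H_r$, for some distribution with independent clicks.*

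*Proof.* Independently at each position $k$, the policy $\pi$ shows the *candidate* $K+k$ with probability $\tau$, and the *default* $k$ otherwise. Let $n=\lceil m/\tau\rceil$. Then the exposure is $m$ and $n\tau\le2m$. Set
$$s=\log(2/\tau),\qquad\varepsilon=\frac1{100\sqrt{ms}},$$
and note that $1\le s\le\log(4r)\le m$.

Defaults have click probability $1/2$. Each candidate is independently *good* or *bad* with equal probability. Its click probability is $1/2+\varepsilon$ if it is good and $1/2-3\varepsilon$ if it is bad.

Let $h$ follow $\pi$ but replace every bad candidate by its default. Its weight on any $r$ positions is at most $(1-\tau)^{-r}\le e^{2\tau r}\le M$, and so $h\in\mathcal H_r$. Its average value is $K/2+K\tau\varepsilon/2$.

Any learner satisfies
$$V(\hat h)\le\frac K2+\sum_k\hat h(K+k,k)\Big(\bar w(K+k,k)-\frac12\Big).$$
Let $\Gamma_k$ be the likelihood ratio of good to bad for candidate $k$. The posterior mean of the bracket is positive exactly when $\Gamma_k>3$. So the expectation of the $k$th term is largest when the learner shows the candidate exactly on this event. It is therefore at most $\frac\varepsilon2\mathbb P_{\rm good}(\Gamma_k>3)$.

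Let $X$ be the log-likelihood ratio from one display of the candidate. Both click probabilities lie in $[1/4,3/4]$ and differ by $4\varepsilon$. Hence $|X|\le16\varepsilon$. Bounding the KL divergence by the $\chi^2$ divergence gives $\mathbb E_{\rm good}X\le86\varepsilon^2$. Since $16s\varepsilon\le1$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E_{\rm good}\,e^{sX}\le1+342s^2\varepsilon^2.$$
Each record displays the candidate with probability $\tau$. Thus $\mathbb E_{\rm good}\Gamma_k^s\le e^{684ms^2\varepsilon^2}\le e^{0.07s}$, and Markov's inequality gives
$$\mathbb P_{\rm good}(\Gamma_k>3)\le e^{0.07s}3^{-s}\le e^{-s}=\tau/2.$$
So the learner's average value is at most $K/2+K\tau\varepsilon/4$, and its regret is at least $K\tau\varepsilon/4$. ∎

The second construction produces the term $\sqrt{bK\Lambda}$.

**Lemma 4.7.** *Let $L\ge 2K$, and let $G,q,b,n$ be positive integers with $Gqb\le K$. There is a logging policy that is uniform on $2^G$ lists and has exposure $n/2$, such that every learner has regret at least $Gb\sqrt q/(14\sqrt n)$ against these lists, for some $D$ with dependence $b$.*

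*Proof.* Form $G$ groups of positions, each made of $q$ blocks of size $b$. Leftover positions show fixed items that are never clicked. Each group has two *versions*: item $k$ at all its positions $k$, or item $K+k$ at all of them. The logging policy picks the versions independently and uniformly.

Let $\varepsilon=1/(7\sqrt{nq})$. Independently in each group, a uniformly random version has click probability $1/2+\varepsilon$ and the other has $1/2-\varepsilon$. Pairs in the same block and version share one click, and all these clicks are independent. So $D$ has dependence $b$.

Swapping the good version of one group changes the law of $nq$ clicks. The KL divergence between the two logs is at most $18nq\varepsilon^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence, at each position of the group, the learner misses the good item with probability at least $1/4$. A miss costs at least $2\varepsilon$. The regret is therefore at least $Gqb\,\varepsilon/2$. ∎

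The upper bounds use one more fact. Let $\mathcal E$ be the event that $N(a,k)\ge m/2$ whenever $\pi(a,k)>0$. By the Chernoff bound and (2), its complement contributes at most
$$K\cdot LKe^{-m/8}\le e^{-m/16}\le2/\sqrt m\tag{4}$$
to the regret.

*Proof of Theorem 4.3.* For the upper bound, apply Theorem 4.2 with $\hat\pi=\pi$ and $\delta=1/(Km)$. On $\mathcal E$, every $h\in\mathcal H_r$ has $m(h)\ge m/2$. The two failure events add at most $1/m+2/\sqrt m$. The bound follows because $\ell\le C\log(Lm)$ and $\Phi_r\ge1$.

For the lower bounds, apply Lemma 4.7 with
$$G=\min\{\lfloor\Lambda\rfloor,\lfloor K/b\rfloor\},\qquad q=\lfloor K/(Gb)\rfloor,\qquad n=\lceil2m\rceil.$$
Since $2^G\le M$, all $2^G$ lists belong to $\mathcal H_K\subseteq\mathcal H_r$. We have $q\ge K/(2Gb)$ and $Gb\ge\frac12\min\{b\Lambda,K\}$. So the regret is at least $c\min\{K,\sqrt{bK\Lambda}\}/\sqrt m$. Lemma 4.6 gives $c\min\{K,K\Lambda/r\}/\sqrt{m\log(4r)}$. The larger of the two bounds proves the claim. ∎

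*Proof of Proposition 4.4.* Use the construction of Lemma 4.7 with $G=b=1$ and $q=K$, but with $\varepsilon=1/(7\sqrt n)$. A position-wise learner uses only $n$ clicks at each position. So it misses each good item with probability at least $1/4$, and its regret is at least $K\varepsilon/2$.

Except with probability $2e^{-n/8}$, both lists appear at least $n/4$ times. Then no weight is clipped, and the list optimizer picks the list with the larger average number of clicks. The difference of the two averages has mean $2K\varepsilon$. It is a sum of independent terms whose squared ranges sum to at most $16K/(3n)$. By Hoeffding's inequality, it is positive except with probability $e^{-3Kn\varepsilon^2/2}\le e^{-K/33}$. ∎

*Proof of Proposition 4.5.* If $2^r\le M$, use Lemma 4.7 with $K$ groups of one position each and $n=\lceil2m\rceil$. Every logged list has weight $2^r$ on $r$ positions, and so it lies in $\mathcal A_r$. This gives the first claim.

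Now let $2^r>M$. The lower bound was shown in the proof of Theorem 4.3, where the benchmarks from Lemma 4.7 were single lists.

For the upper bound, view lists as functions from $[K]$ to $[L]$. On any set of at most $r$ positions, $\mathcal A_r$ has at most $M$ patterns, because each has probability at least $1/M$ under $\pi$. A set of $j$ positions that is shattered in the sense of Natarajan carries at least $2^j$ patterns. Since $\lfloor\log_2M\rfloor+1\le r$, the Natarajan dimension $\nu$ of $\mathcal A_r$ is at most $\log_2M$. Natarajan's lemma [18, Lemma 29.4] states that $|\mathcal A_r|\le K^\nu L^{2\nu}$. So $\log|\mathcal A_r|\le C\Lambda\log L$.

Maximize $\hat w(A)$ over $\mathcal A_r$. Given logged lists in $\mathcal E$, the regret is at most $\mathbb E\max_{A\in\mathcal A_r}(\hat w-\bar w)(A)$. By (3) and the maximal inequality for sub-Gaussian variables, this is at most $\sqrt{bK\log|\mathcal A_r|/m}$. Adding (4) completes the proof. ∎

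## 5 General Families of Positions

Weights can also be bounded on other sets, such as prefixes or windows. Let $\mathcal J$ be any family of subsets whose union is $[K]$. Let $\mathcal H_{\mathcal J}$ contain the policies with $h(A_J)\le M\pi(A_J)$ for all $A$ and all $J\in\mathcal J$.

In this section, clicks are independent and the learner must output a policy in $\mathcal H_{\mathcal J}$. We denote the resulting minimax regret by $R^\circ(\mathcal J)$. It is governed by a linear program over distributions $Q$ on $\{-1,1\}^K$:
$$W(\mathcal J)=\max\Big\{\mathbb E_Q\sum_kY_k\ :\ Q(Y_J=y)\le M2^{-|J|}\text{ for all }J\in\mathcal J,\ y\in\{-1,1\}^J\Big\}.$$
Fixing $Y_1=1$ and leaving the other signs uniform shows that $W(\mathcal J)\ge1$.

**Theorem 5.1.** *Under (2), for every such family $\mathcal J$,*
$$\frac{c\,W(\mathcal J)}{\sqrt{m\log(4K)}}\le R^\circ(\mathcal J)\le C\,W(\mathcal J)\sqrt{\frac{\log(Lm)}m}.$$

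Both directions use the same lemma.

**Lemma 5.2.** *Let $\xi$ be a random $L\times K$ matrix with independent columns and mean-zero entries bounded by $\beta$ in absolute value. Then any random $\hat h\in\mathcal H_{\mathcal J}$ satisfies $\mathbb E\langle\hat h,\xi\rangle\le\beta W(\mathcal J)$.*

*Proof.* Given $(\xi,\hat h)$, draw independent signs $\sigma(a,k)$ with means $\xi(a,k)/\beta$, and independently draw $A\sim\hat h$. Set $Y_k=\sigma(a_k,k)$. Then $\beta\,\mathbb E\sum_kY_k=\mathbb E\langle\hat h,\xi\rangle$. Along any fixed list, the signs are unconditionally independent and uniform. So for $J\in\mathcal J$,
$$\mathbb P(Y_J=y)\le\sum_{A_J}M\pi(A_J)\,\mathbb P\big(\sigma(a_k,k)=y_k\text{ for all }k\in J\big)=M2^{-|J|}.$$
Hence the law of $Y$ is feasible in the linear program. ∎

*Proof of Theorem 5.1.* For the upper bound, maximize $\langle h,\hat w\rangle$ over $\mathcal H_{\mathcal J}$, and condition on logged lists in $\mathcal E$. Let $\xi=\hat w-\bar w$ on logged pairs and zero elsewhere. The regret is at most $\mathbb E\langle\hat h,\xi\rangle$.

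Let $\beta=\sqrt{\log(2LKm)/m}$. By Hoeffding's inequality, each entry of $\xi$ exceeds $\beta$ in absolute value with probability at most $1/(LKm)$. Replace such entries by zero, and then center every entry. The total absolute change has expectation at most $2/m$, and the new entries are bounded by $2\beta$. Lemma 5.2 bounds the regret by $2\beta W(\mathcal J)+2/m$. It remains to add (4).

For the lower bound, let $\pi$ pick item $k$ or $K+k$ uniformly and independently at each position. Let $n=\lceil2m\rceil$ and $\varepsilon=1/(20\sqrt{n\log(4K)})$. Draw independent uniform signs $\theta_k$, and give the two items click probabilities $1/2+\theta_k\varepsilon$ and $1/2-\theta_k\varepsilon$. Consider the policy that draws $Y$ from an optimal $Q$ and shows the better item exactly where $Y_k=1$. It lies in $\mathcal H_{\mathcal J}$ and has value $K/2+\varepsilon W(\mathcal J)$.

Let $T_k$ be the number of records that favor $\theta_k=1$ minus the number that favor $\theta_k=-1$. Given $\theta_k$, it is a sum of $n$ independent signs with mean $2\varepsilon\theta_k$. The posterior mean of $\theta_k$ is $t_k=\tanh(T_k\operatorname{artanh}2\varepsilon)$. The variables $t_k$ are independent and symmetric, and $|t_k|\le3\varepsilon|T_k|$. Hoeffding's inequality gives $\mathbb P(|t_k|>1/2)\le1/(4K)$.

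A learner with output in $\mathcal H_{\mathcal J}$ uses only logged pairs. So its average value is
$$\frac K2+\varepsilon\,\mathbb E\sum_kt_k\big(\hat h(k,k)-\hat h(K+k,k)\big).$$
Apply Lemma 5.2 to the matrix with entries $\pm t_k\mathbf 1\{|t_k|\le1/2\}$ at these two pairs. The expectation is at most $W(\mathcal J)/2+1/4\le3W(\mathcal J)/4$. Therefore the regret is at least $\varepsilon W(\mathcal J)/4$. ∎

As an example, fix $M\ge4$ and let $\mathcal J$ consist of all windows of $r$ consecutive positions. Split $[K]$ into intervals of length $r$ and at most one shorter interval. By the Cauchy–Schwarz inequality, each interval contributes at most $\sqrt{Mr}$ to $W(\mathcal J)$. Conversely, condition uniform signs to have a nonnegative sum on each full interval. A window meets at most two intervals, so this distribution is feasible, and each full interval contributes at least $c\sqrt r$.

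Hence $W(\mathcal J)=\Theta(K/\sqrt r)$. Windows have no threshold, and the faster rate $K/r$ relies on covering distant positions jointly.

## 6 Related Work

Our results connect off-policy methods for rankings with the theory of offline optimization. We discuss both, and then the sources of our techniques.

The closest work is Li et al. [8], who introduced the two extreme classes and proved their inclusion. Importance weights on intermediate sets of positions appear later in evaluation. McInerney et al. [13] and Kiyohara et al. [6] use prefixes, and Kiyohara et al. [7] adapt the set to the behavior of the user. In those papers, larger sets remove the bias due to interactions between items. In our setting there is no such bias, and larger sets matter because they limit overfitting.

Pessimism under single-policy coverage was analyzed by Rashidinejad et al. [14], and applied to click models by Cief et al. [1]. For combinatorial semi-bandits, Liu et al. [9] prove a gap of $\tilde O(K\sqrt{C^*/n})$, where $C^*$ measures the coverage of individual base arms, and a nearly matching lower bound. This corresponds to our case $r=1$, with $m=n/C^*$. Theorem 4.2 improves on that rate by up to $\sqrt K$ under higher-order coverage and independent clicks. Proposition 4.4 shows that confidence bounds for individual pairs cannot do so. Stochastic benchmarks in unstructured bandits are studied by Zhang et al. [20] through localized Gaussian complexity, and by Ji et al. [5] under KL regularization. We are not aware of earlier minimax results for coverage of order $1<r<K$.

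The KL term in our penalty is a standard PAC-Bayes bound [12]. Related bounds on selection bias appear in Russo and Zou [16], and London and Sandler [11] build PAC-Bayes priors from the logging policy. The polynomial $P$ in Theorem 4.1 is the device of Schmidt et al. [17] for concentration under limited independence. The theorem itself and its minimax step are in the spirit of the dense model theorem [3, 15]. It asks for bounded KL divergence instead of bounded density, and obtains an error of order $1/r$ per position for $r\le\sqrt K$. Lemma 5.2 resembles the max-information argument of Dwork et al. [2]. Lemma 4.7 is a standard two-point testing argument [10], and Maclaurin's inequality can be found in [4].

## 7 Conclusions

We determine, up to logarithmic factors, the cost of relaxing list-level coverage in the IP model with one context and a minimum exposure. For independent clicks and fixed $M$, coverage can be relaxed from $K$ positions to about $\sqrt K$ at no cost. Relaxing it to single positions multiplies the regret by $\sqrt K$. A two-level penalty attains all these rates at once, and position-wise optimization does not.

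Several questions remain. The bounds in Theorem 4.3 differ by a logarithmic factor. The two-level learner needs an upper bound on the dependence of clicks, and we have not evaluated it empirically. Finally, Theorem 5.1 restricts the output of the learner. Theorem 4.3 shows that lifting this restriction gains at most logarithmic factors for the family of all $r$-sets, but we do not know whether this is true of every family.
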